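# The Posterior of a Hidden Poisson or Gauss-Poisson Process by Reversal of the Observation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite point process $\mathbf X$ is observed through a process $\mathbf Y$, formed by independently thinning and displacing its points and adding independent finite Poisson clutter. The displacement kernel and the clutter intensity have densities with respect to a common $\sigma$-finite measure. Singh, Vo, Baddeley and Zuyev characterised the law of $\mathbf X$ given $\mathbf Y$ for Poisson and Gauss-Poisson priors. We give a short, self-contained proof of both results. For a Poisson prior, the joint generating functional is unchanged when the observation model is run backwards, with missed points and clutter exchanging roles, and this identifies the posterior. The Gauss-Poisson result follows from the Poisson one by treating the observations of a pair as a single point.

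**Key words.** hidden point process, PHD filter, Poisson prior, Gauss-Poisson prior, reversal

**AMS subject classifications.** 60G55, 60G35, 62M30

## 1. Introduction

A sensor watching several targets misses some of them, reports the others with error, and adds false returns. Its output does not say which report came from which target. A filter for this problem must solve the same static problem at each time step: find the law of a hidden point process (PP) $\mathbf X$ given an observed PP $\mathbf Y$.

For a Poisson prior, Mahler [9] obtained the posterior probability generating functional (p.g.fl.) by differentiating the joint p.g.fl. once for each observation. Singh, Vo, Baddeley and Zuyev [13, Prop. 4.1] found the posterior itself. They adjoin a state to each of the two spaces, build a marked Poisson process on the product, and use the marking theorem in both directions. Caron, Del Moral, Doucet and Pace [3] simplified this to an elementary random measure argument, which is the simplest earlier proof known to us. It also works on enlarged spaces, where a Markov kernel is reversed point by point. García-Fernández et al. [6] instead rearrange the multi-target likelihood and apply Bayes' rule.

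The Gauss-Poisson case [13, Prop. 4.5] was proved by a separate method. That proof uses Newman's formula for the derivatives of a Gauss-Poisson p.g.fl., a lemma for differentiating under the integral, and a factorial moment bound. Partition formulae for more general observation models have since been obtained [4, 7, 8].

The results proved here are those of [13], for finite intensities and the model of Section 3.1. The contribution is the proof.

- **Poisson prior** (Proposition 4.1). The logarithm of the joint p.g.fl. is a sum of three terms. A second model of the same kind, leading from $\mathbf Y$ to $\mathbf X$, gives the same terms in the opposite order, so it describes the posterior. The argument needs no enlarged spaces, marking theorem, likelihood or functional derivative.
- **Gauss-Poisson prior** (Proposition 4.3). We apply the Poisson result to bundles of observations and average over the unknown bundling. One elementary count replaces the three analytic ingredients listed above.

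We use only the p.g.fl. of a Poisson process and the fact that a p.g.fl. determines a law. Both are proved below.

Several of the ideas have precedents. The joint p.g.fl. is the starting point of [9], and its three-term form is that of an infinitely divisible bivariate Poisson process [11]. Exchanging the two coordinates, and the resulting one-point Bayes kernel, occur in [13, 3]. When both spaces are single points, our argument is essentially the generating function proof that the Poisson integer-valued autoregression is reversible in time; see [10] for that model. Clusters are treated as points of a larger space in [2, 1], and conditioning through a latent partition is used in [5].

Section 2 fixes notation and Section 3 describes the model. Section 4 proves the two propositions, and Section 5 deduces the filter updates. The Appendix proves the uniqueness lemma.

## 2. Definitions and Notation

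**2.1. Preliminaries.** Let $\mathcal X$ and $\mathcal Y$ be complete separable metric spaces with their Borel $\sigma$-algebras. A finite PP on $\mathcal X$ is a random list in $\mathcal X^\cup=\bigcup_{n\ge0}\mathcal X^n$ whose law is invariant under reordering. For a pair of PPs, the joint law is invariant under reordering either list. To *superpose* lists is to concatenate them and put the result in uniformly random order.

We write $V[g]=\int g\,dV$, and $gV$ for the measure with density $g$ relative to $V$. For a sub-Markov kernel $L$ from $\mathcal X$ to $\mathcal Y$, put
$$(Lh)(x)=\int h(y)\,L(dy|x),\qquad \overline L(x)=1-L(\mathcal Y|x).$$
A Poisson PP with finite intensity measure $V$ has law
$$\frac{e^{-V(\mathcal X)}}{n!}\,V(dx_1)\cdots V(dx_n)\quad\text{on }\mathcal X^n,\quad n\ge0. \tag{2.1}$$

**2.2. Generating Functionals.** A *test function* is a measurable function with values in $[0,1]$. For a list $\mathbf x$, let $g^{\mathbf x}=\prod_i g(x_i)$. The p.g.fl. of $\mathbf X$ is $g\mapsto \mathbb E[g^{\mathbf X}]$. Integrating against (2.1) and summing over $n$ gives, for a Poisson PP,
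$$\mathbb E[g^{\mathbf X}]=e^{V[g-1]}. \tag{2.2}$$

The next lemma is classical [12]. Its proof is in the Appendix.

**Lemma 2.1.** *The law of a pair $(\mathbf X,\mathbf Y)$ of finite PPs is determined by the values $\mathbb E[g^{\mathbf X}h^{\mathbf Y}]$ on test functions. For a single PP and $g=\sum_{i=1}^n s_i\mathbb I_{A_i}$, the coefficient of $s_1\cdots s_n$ in $\mathbb E[g^{\mathbf X}]$ is $n!\,\mathbb P(\mathbf X\in A_1\times\dots\times A_n)$.*

## 3. Problem Statement

We seek the conditional law $P_{\mathbf X|\mathbf y}$ of $\mathbf X$ given $\mathbf Y=\mathbf y=(y_1,\dots,y_m)$. It is unique up to a null set for the law of $\mathbf Y$, and "almost every $\mathbf y$" refers to that law. The Bayes quotient [13, (3.1)] is one version of it. Throughout, $M=\{1,\dots,m\}$.

**3.1. The Observation Model.** Let $V$ and $C$ be finite measures on $\mathcal X$ and $\mathcal Y$, and let $L$ be a sub-Markov kernel from $\mathcal X$ to $\mathcal Y$. The *model* $(V,L,C)$ generates a pair of PPs as follows.

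*(Input.)* Draw a Poisson PP $\mathbf X$ with intensity $V$.

*(Detections.)* Each point $x$ of $\mathbf X$, independently, yields a point in $dy$ with probability $L(dy|x)$, or nothing with probability $\overline L(x)$.

*(Clutter.)* Superpose these points with an independent Poisson PP of intensity $C$. The result is the output $\mathbf Y$.

By independence and (2.2),
$$\mathbb E[h^{\mathbf Y}\mid\mathbf X]=e^{C[h-1]}\,(\overline L+Lh)^{\mathbf X}. \tag{3.1}$$
Multiply by $g^{\mathbf X}$, apply (2.2) to the test function $g\,(\overline L+Lh)$, and use $1=\overline L+L1$. This gives
$$\log\mathbb E[g^{\mathbf X}h^{\mathbf Y}]=V[\overline L(g-1)]+\iint\big(g(x)h(y)-1\big)\,V(dx)L(dy|x)+C[h-1]. \tag{3.2}$$

As in [13], the sensor has kernel $L$ and clutter intensity $V_{\mathbf K}$, with
$$L(dy|x)=l(y|x)\,\lambda(dy),\qquad V_{\mathbf K}(dy)=v_{\mathbf K}(y)\,\lambda(dy).$$
Here $\lambda$ is $\sigma$-finite and $l$ is jointly measurable. Identities (3.1) and (3.2) do not need these densities.

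## 4. Posterior Characterisation

**4.1. The Posterior for a Poisson Prior.** The first and last terms of (3.2) have the same form, and the middle term favours neither space. We therefore look for a model from $\mathcal Y$ to $\mathcal X$ with the same three terms. Define
$$v_{\mathbf Y}(y)=v_{\mathbf K}(y)+V_{\mathbf X}[l(y|\cdot)],\qquad R(dx|y)=\frac{l(y|x)\,V_{\mathbf X}(dx)}{v_{\mathbf Y}(y)}, \tag{4.1}$$
so that $\overline R=v_{\mathbf K}/v_{\mathbf Y}$. Where $v_{\mathbf Y}$ is $0$ or $\infty$, set $R=0$ instead. The measure $V_{\mathbf Y}=v_{\mathbf Y}\lambda$ is finite, and
$$V_{\mathbf Y}(dy)R(dx|y)=V_{\mathbf X}(dx)L(dy|x),\qquad \overline R\,V_{\mathbf Y}=V_{\mathbf K}. \tag{4.2}$$
The exceptional values of $y$ cause no difficulty: all these measures vanish where $v_{\mathbf Y}=0$, and $\{v_{\mathbf Y}=\infty\}$ is $\lambda$-null.

To state the result in the form used in [13], let the symbol $\Delta$ mean "no point" and put $\mu(\cdot|y)=R(\cdot|y)+\overline R(y)\delta_\Delta$.

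**Proposition 4.1** ([13, Prop. 4.1 and Cor. 4.2]). *Let $(\mathbf X,\mathbf Y)$ follow the model $(V_{\mathbf X},L,V_{\mathbf K})$, with finite intensities and the densities of Section 3.1. Then $\mathbf Y$ is Poisson with intensity density $v_{\mathbf Y}$. For almost every $\mathbf y$, the posterior $P_{\mathbf X|\mathbf y}$ is the law of the superposition of two independent processes:*

- *a Poisson PP with intensity $\overline L\,V_{\mathbf X}$;*
- *the restriction to $\mathcal X$ of $m$ independent points with laws $\mu(\cdot|y_1),\dots,\mu(\cdot|y_m)$.*

*Its p.g.fl. and intensity are*
$$G_{\mathbf X|\mathbf y}[g]=e^{V_{\mathbf X}[\overline L(g-1)]}\prod_{j\in M}\frac{v_{\mathbf K}(y_j)+V_{\mathbf X}[g\,l(y_j|\cdot)]}{v_{\mathbf Y}(y_j)}, \tag{4.3}$$
$$V_{\mathbf X|\mathbf y}(dx)=\Big(\overline L(x)+\sum_{j\in M}\frac{l(y_j|x)}{v_{\mathbf Y}(y_j)}\Big)V_{\mathbf X}(dx). \tag{4.4}$$
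*Its restriction to $\mathcal X^n$ is*
$$\frac{e^{-V_{\mathbf X}[\overline L]}}{n!}\sum_{I,\tau}\ \prod_{j\in M\setminus\tau(I)}\overline R(y_j)\ \prod_{i\in I}R(dx_i|y_{\tau(i)})\ \prod_{i\notin I}\overline L(x_i)V_{\mathbf X}(dx_i), \tag{4.5}$$
*where the sum is over subsets $I\subseteq\{1,\dots,n\}$ and injections $\tau:I\to M$.*

*Proof.* Let $\mathbf Y'$ be the input and $\mathbf X'$ the output of the *reversed model* $(V_{\mathbf Y},R,\overline L\,V_{\mathbf X})$. Identity (3.2) for this model reads
$$\log\mathbb E[h^{\mathbf Y'}g^{\mathbf X'}]=V_{\mathbf Y}[\overline R(h-1)]+\iint\big(h(y)g(x)-1\big)\,V_{\mathbf Y}(dy)R(dx|y)+V_{\mathbf X}[\overline L(g-1)].$$
By (4.2), these are the three terms of $\log\mathbb E[g^{\mathbf X}h^{\mathbf Y}]$ in the opposite order. Hence $(\mathbf X,\mathbf Y)$ and $(\mathbf X',\mathbf Y')$ have the same law, by Lemma 2.1. By construction, $\mathbf Y'$ is Poisson with intensity $V_{\mathbf Y}$, and $\mathbf X'$ given $\mathbf Y'=\mathbf y$ is the stated superposition. This proves the characterisation.

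The formulae describe this superposition. Formula (4.3) is (3.1) for the reversed model, and (4.4) is the sum of the intensities of the parts. For (4.5), put $g=\sum_i s_i\mathbb I_{A_i}$ in (4.3) and take the coefficient of $s_1\cdots s_n$, as in Lemma 2.1. Each $s_i$ comes either from the exponential (when $i\notin I$) or from the factor indexed by $\tau(i)$. Those factors are affine in $s$, so $\tau$ is injective. □

If $V_{\mathbf X}$ has a density, as [13] assumes, then grouping (4.5) by $N_1=I$ and $M_1=\tau(I)$ gives the sum $\sum L_1L_2L_3$ of [13, (4.4)].

The same computation gives the origins of the observations, although nothing below depends on this.

**Corollary 4.2** (cf. [13, Cor. 4.3]). *In the setting of Proposition 4.1, let $\xi_j$ be the point that produced $y_j$, with $\xi_j=\Delta$ for clutter. Given $\mathbf Y=\mathbf y$, the process of undetected points and $\xi_1,\dots,\xi_m$ are independent. The former is Poisson with intensity $\overline L\,V_{\mathbf X}$, and $\xi_j$ has law $\mu(\cdot|y_j)$. In particular, the observations are independently clutter with probabilities $v_{\mathbf K}(y_j)/v_{\mathbf Y}(y_j)$.*

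*Proof.* In either model, link each input point to the point it yields. Record the unlinked points and the linked pairs as one PP on the disjoint union $\mathcal X\sqcup(\mathcal X\times\mathcal Y)\sqcup\mathcal Y$. (This is essentially the process $\Xi$ of [13].) For a test function with restrictions $g,b,h$, the derivation of (3.2) gives the log-p.g.fl. of the record, with $b(x,y)$ in place of $g(x)h(y)$. By (4.2) and Lemma 2.1, the two records have the same law. In both models, given the record, the points in $\mathcal Y$ with their links are listed in uniformly random order. The assertion therefore transfers from the reversed model, where it holds by construction. □

**4.2. The Posterior for a Gauss-Poisson Prior.** Let $\mathbf W$ and $\mathbf Z$ be independent Poisson PPs on $\mathcal X$ and $\mathcal X^2$, with finite intensities $V_{\mathbf W}$ and $V_{\mathbf Z}$. The Gauss-Poisson process $\mathbf X$ consists of the points of $\mathbf W$ and both coordinates of each point of $\mathbf Z$ [2, 13]. It is observed through the detection and clutter steps of Section 3.1.

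A pair can yield two observations, which is the only obstacle to using Proposition 4.1. When it does, we tie the two together, in random order, as one point of $\mathcal Y^2$. All other observations remain points of $\mathcal Y$. We call points of either kind *bundles*, and put
$$\mathcal X_*=\mathcal X\sqcup\mathcal X^2,\qquad \mathcal Y_*=\mathcal Y\sqcup\mathcal Y^2.$$
Let $\lambda_*$ equal $\lambda$ on $\mathcal Y$ and $\frac12\lambda\otimes\lambda$ on $\mathcal Y^2$. Each point of $\mathcal X_*$ yields at most one bundle, with $\lambda_*$-density
$$\begin{aligned}
l_*(y|x)&=l(y|x),\qquad l_*(y,y'|x)=0,\\
l_*(y|x_1,x_2)&=l(y|x_1)\overline L(x_2)+\overline L(x_1)l(y|x_2),\\
l_*(y,y'|x_1,x_2)&=l(y|x_1)l(y'|x_2)+l(y'|x_1)l(y|x_2).
\end{aligned}$$
It yields none with probability $\overline L_*(x)=\overline L(x)$ or $\overline L_*(x_1,x_2)=\overline L(x_1)\overline L(x_2)$.

Extend $v_{\mathbf K}$ by zero to $\mathcal Y^2$. For $u\in\mathcal Y_*$ and test functions $g$ on $\mathcal X$ and $f$ on $\mathcal X^2$, define
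$$\begin{aligned}
\Phi_u[g,f]&=v_{\mathbf K}(u)+V_{\mathbf W}[g\,l_*(u|\cdot)]+V_{\mathbf Z}[f\,l_*(u|\cdot)],\\
U[g,f]&=\exp\big(V_{\mathbf W}[\overline L_*(g-1)]+V_{\mathbf Z}[\overline L_*(f-1)]\big).
\end{aligned}$$
Then $\Phi_{y_i}[g,f]$ and $\Phi_{(y_i,y_j)}[g,f]$ are the functionals $\Omega_i[g,f]$ and $\omega_{i,j}[f]$ of [13].

A *matching* of $J\subseteq M$ is a partition of $J$ into blocks of size one or two. For a block $B$, write $y_B$ for the bundle $(y_i)_{i\in B}$. Its order is immaterial, because $l_*$ is symmetric in $y,y'$. Put
$$D_J[g,f]=\sum_{\pi\text{ a matching of }J}\ \prod_{B\in\pi}\Phi_{y_B}[g,f],\qquad D_\emptyset=1.$$

**Proposition 4.3** (joint form of [13, Prop. 4.5]). *For the finite Gauss-Poisson prior above and the sensor of Section 3.1, almost every $\mathbf y$ satisfies $0<D_M[1,1]<\infty$ and*
$$\mathbb E[g^{\mathbf W}f^{\mathbf Z}\mid\mathbf Y=\mathbf y]=U[g,f]\,\frac{D_M[g,f]}{D_M[1,1]} \tag{4.6}$$
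*for all test functions $g$ and $f$.*

Taking $f=1$ or $g=1$, and sorting the matchings by their number of pairs, gives (4.16) and (4.17) of [13] respectively.

*Proof.* Let $\mathbf S$ be the superposition of $\mathbf W$ and $\mathbf Z$ on $\mathcal X_*$. By (2.2) and Lemma 2.1, it is Poisson with intensity $V_{\mathbf S}=V_{\mathbf W}+V_{\mathbf Z}$. So Proposition 4.1 applies to $\mathbf S$ and the process $\mathbf Y_*$ of bundles. It shows that $\mathbf Y_*$ is Poisson with $\lambda_*$-density $v(u)=\Phi_u[1,1]$, and that the law of $\mathbf S$ given $\mathbf Y_*$ has p.g.fl.
$$U[g,f]\prod_{u\in\mathbf Y_*}\frac{\Phi_u[g,f]}{v(u)}. \tag{4.7}$$

The list $\mathbf Y$ is obtained by writing out the coordinates of $\mathbf Y_*$ and applying a uniform random permutation. Let $\sigma$ be the matching of $M$ that records which positions came from the same bundle.

Fix a matching $\pi$ with $n$ blocks, $k$ of them pairs. The event $\sigma=\pi$ occurs in $n!\,2^k$ disjoint ways, obtained by assigning the $n$ listed bundles to the blocks and orienting each pair. Each way fixes the sizes of the listed bundles and the permutation, which has probability $1/m!$. With $c=\lambda_*[v]$, formula (2.1) therefore gives
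$$\mathbb P(\sigma=\pi,\ \mathbf Y\in d\mathbf y)=\frac{n!\,2^k}{m!}\cdot\frac{e^{-c}}{n!\,2^k}\prod_{B\in\pi}v(y_B)\,\lambda^{\otimes m}(d\mathbf y),$$
where the $2^k$ in the denominator comes from $\lambda_*$. Summing over $\pi$ shows that $\mathbf Y$ has density $e^{-c}D_M[1,1]/m!$ on $\mathcal Y^m$. Hence $0<D_M[1,1]<\infty$ almost surely, and
$$\mathbb P(\sigma=\pi\mid\mathbf Y=\mathbf y)=\frac{\prod_{B\in\pi}v(y_B)}{D_M[1,1]}. \tag{4.8}$$

Given $\mathbf Y_*$, the permutation is independent of $\mathbf S$. Also, the law described by (4.7) depends only on the unordered bundles, which $(\sigma,\mathbf Y)$ determines. It is therefore the law of $\mathbf S$ given $(\sigma,\mathbf Y)$ as well. Averaging (4.7) with the weights (4.8) cancels the factors $v(y_B)$ and leaves (4.6). Matchings of weight zero contribute nothing to $D_M[g,f]$, since $0\le\Phi_u[g,f]\le v(u)$. □

## 5. Application to Filtering

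Formula (4.4) is the update step of the Probability Hypothesis Density filter [9]. The update step of the Gauss-Poisson filter in [13] also follows without differentiation.

**Corollary 5.1.** *In the setting of Proposition 4.3, for almost every $\mathbf y$, the posterior intensities of $\mathbf W$ and $\mathbf Z$ are the restrictions to $\mathcal X$ and $\mathcal X^2$ of*
$$\Big(\overline L_*(s)+\sum_{B\subseteq M,\ |B|\in\{1,2\}}\frac{D_{M\setminus B}[1,1]}{D_M[1,1]}\;l_*(y_B|s)\Big)V_{\mathbf S}(ds). \tag{5.1}$$

*Proof.* By (4.4), the intensity of $\mathbf S$ given $(\sigma,\mathbf Y)$ is
$$\Big(\overline L_*+\sum_{B\in\sigma}\frac{l_*(y_B|\cdot)}{v(y_B)}\Big)V_{\mathbf S}.$$
By (4.8), a block $B$ belongs to $\sigma$ with conditional probability $v(y_B)D_{M\setminus B}[1,1]/D_M[1,1]$. Averaging gives (5.1). A block with $v(y_B)=0$ contributes the zero measure to (5.1). □

Thus the constants in [13, (4.18)–(4.19)] may be taken as $a_i=D_{M\setminus\{i\}}[1,1]$, $b_{i,j}=D_{M\setminus\{i,j\}}[1,1]$ and $C=D_M[1,1]$.

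## 6. Conclusion

For a finite Poisson prior and the sensor of Section 3.1, the posterior is an observation model of the same kind, with the undetected points as its clutter. The proof consists of writing identity (3.2) once in each direction. The Gauss-Poisson posterior is a mixture of these posteriors over the matchings of the observations, with the weights (4.8).

## Appendix A. Uniqueness

*Proof of Lemma 2.1.* Fix Borel sets $A_1,\dots,A_n\subseteq\mathcal X$ and $B_1,\dots,B_m\subseteq\mathcal Y$. For small $s_i,t_j\ge0$, both $g=\sum_i s_i\mathbb I_{A_i}$ and $h=\sum_j t_j\mathbb I_{B_j}$ are test functions. Multiplying out and using monotone convergence expresses $\mathbb E[g^{\mathbf X}h^{\mathbf Y}]$ as a convergent power series in $(s,t)$ with non-negative coefficients. Its values determine those coefficients.

The monomial $s_1\cdots s_nt_1\cdots t_m$ arises only from lists of lengths $n$ and $m$. By symmetry, its coefficient is
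$$n!\,m!\ \mathbb P(\mathbf X\in A_1\times\dots\times A_n,\ \mathbf Y\in B_1\times\dots\times B_m).$$
A finite measure on $\mathcal X^n\times\mathcal Y^m$ is determined by its values on rectangles, which proves the first assertion. Taking $\mathbf Y$ empty gives the second. □
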